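# A short proof of convergence for a damped second order ODE with convex potential and integrable source term

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\Phi$ be a convex $C^1$ function on a Hilbert space $H$, bounded from below, whose gradient is Lipschitz continuous on bounded sets. Haraux and Jendoubi proved that for $\gamma>0$ and $h\in L^1(0,+\infty;H)$, every solution of $\ddot x+\gamma\dot x+\nabla\Phi(x)=h$ minimizes $\Phi$ asymptotically. It converges weakly to a minimizer if there is one, and is unbounded otherwise. We give a short proof of this theorem, including its version with a bounded, self-adjoint, coercive mass operator. An integrating factor removes $h$ from two first order inequalities, and all the conclusions follow from these.

**AMS classification numbers:** 34D05, 34G20, 90C25.

**Keywords:** heavy ball with friction, convex potential, integrable source, Lyapunov function, weak convergence.

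## 1 Introduction

Throughout, $H$ is a real Hilbert space, and the data $\Phi$, $A$, $h$ satisfy

$$(\mathcal H)\qquad\begin{cases}\Phi\in C^1(H,\mathbb R),\quad \inf\Phi>-\infty,\quad \nabla\Phi\text{ is Lipschitz on bounded sets},\\ A=A^*\in L(H),\quad \langle Av,v\rangle\ge\alpha\|v\|^2\text{ for some }\alpha>0\text{ and all }v\in H,\\ h\in L^1(0,+\infty;H).\end{cases}$$

We are interested in the behaviour at infinity of the solutions of

$$A\ddot x(t)+\gamma A\dot x(t)+\nabla\Phi(x(t))=h(t)\tag{1}$$

when $\gamma>0$ and $\Phi$ is convex. The set $S=\operatorname{argmin}\Phi$ may be empty.

Alvarez [1] treated the equation without source, extending Bruck's theorem [6] on first order flows. Haraux and Jendoubi [8, Theorems 3.1 and 3.3] then proved, under the hypotheses above, that $\Phi(x(t))\to\inf\Phi$ and $\dot x(t)\to0$, and that $x(t)$ converges weakly to a point of $S$ if $S\ne\emptyset$ and is unbounded if $S=\emptyset$. Their proof has three separate parts:

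- For minimization, a second order inequality for the squared distance to a fixed point is integrated twice. The errors are controlled by Fubini's theorem, a growth bound on $x$ and an averaging lemma.
- For boundedness, a further Lyapunov function is introduced.
- For convergence, a lemma of Alvarez on second order inequalities is applied.

Growth bounds and averaging are also used in later proofs of minimization for related equations [3, Theorem 4.1], [7, Theorem 1.2]. When $S\neq\emptyset$, Balti and May [4] allow a decaying damping, using a nonlinear Gronwall lemma and again a second order inequality.

Here the three parts are replaced by one computation. After a normalization, we multiply the functions

$$E=\tfrac12\|\dot x\|^2+\Phi(x),\qquad F_z=\tfrac12\|x+\dot x-z\|^2+\Phi(x)$$

by the weight $\exp\int_t^{\infty}\|h\|$. This gives two first order inequalities without source term, valid for every $z\in H$. Their sum gives minimization. The second one, for $z\in S$, gives boundedness and convergence together. No averaging lemma, second order inequality or growth estimate enters the asymptotic argument.

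The ingredients are known. Comparison with an arbitrary point $z$ comes from [1]. The function $F_z$ is the constant damping analogue of the functional of Su, Boyd and Candès [12], and is used in [4] with $z\in S$. For such $z$, the Lyapunov function of [8] is $\frac12(E+F_z)-\min\Phi$. The closest argument known to us is that of Attouch, Boţ, Hulett and Nguyen [2, Section 2], which uses a family of energies joining $E$ to $F_z$ and assumes $h=0$ and $S\neq\emptyset$. Convergence of trajectories is also deduced from limits of Lyapunov functions in [9]. The weight is Gronwall's integrating factor, used in the manner of Robbins and Siegmund [11], and a similar linear bound on the source term appears in [5]. The last step is Opial's argument [10]. Our contribution is the combination, which handles the source and the possible absence of minimizers at once.

Section 2 introduces the weight and proves global existence, without convexity and for nonlinear damping. Section 3 contains the proof of the main results.

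## 2 General results

We set

$$\mu(t)=\exp\Big(\int_t^{+\infty}\|h(s)\|\,ds\Big).$$

Then $\mu\ge1$ and $\mu(t)\to1$ as $t\to+\infty$. Every locally absolutely continuous real function $V$ satisfies

$$(\mu V)'=\mu\,\big(\dot V-\|h\|V\big).\tag{2}$$

Here and below, differential relations hold almost everywhere.

In this section we consider, as in [8], the equation

$$A\ddot x+g(\dot x)+\nabla\Phi(x)=h,\tag{3}$$

where $g:H\to H$ is Lipschitz on bounded sets and $\langle g(v),v\rangle\ge c\|v\|^p$ for some $c>0$, $p\ge2$ and all $v$. Equation (1) is the case $g=\gamma A$.

The following is Theorem 2.1 of [8]. Only part (i) is needed in Section 3; the other parts are included for completeness.

**Theorem 2.1.** *Assume $(\mathcal H)$ and the above conditions on $g$.*

(i) *Each pair of initial data $(x(0),\dot x(0))\in H\times H$ determines a unique solution $x\in W^{2,1}_{loc}([0,+\infty),H)$ of (3).*

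(ii) *The velocity $\dot x$ belongs to $L^\infty(0,+\infty;H)\cap L^p(0,+\infty;H)$, and $E=\frac12\langle A\dot x,\dot x\rangle+\Phi(x)$ has a finite limit $E_\infty$. The function $E(t)+\int_t^{+\infty}\langle h,\dot x\rangle\,ds$ is nonincreasing and has the same limit.*

(iii) *If $x$ is bounded, which is the case when $\Phi$ is coercive, then $\dot x(t)\to0$, $\nabla\Phi(x(t))\to0$ and $\Phi(x(t))\to E_\infty$.*

*Proof.* (i) By the Cauchy–Lipschitz theorem there is a unique maximal solution on some interval $[0,T)$, and $(x,\dot x)$ is unbounded if $T<+\infty$. Add a constant to $\Phi$ so that $\Phi\ge\frac1{2\alpha}$. Then $\|\dot x\|\le\frac\alpha2\|\dot x\|^2+\frac1{2\alpha}\le E$, and

$$\dot E=\langle h,\dot x\rangle-\langle g(\dot x),\dot x\rangle\le\|h\|E-c\|\dot x\|^p.\tag{4}$$

By (2), $\mu E$ is nonincreasing. Hence $\|\dot x\|\le E\le\mu(0)E(0)$, which excludes $T<+\infty$.

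(ii) We have just bounded $\dot x$. By (2) and (4), the positive function $\mu E$ satisfies $(\mu E)'\le-c\|\dot x\|^p$. So $\dot x\in L^p$ and $\mu E$ converges, and then $E$ converges too. The last assertion follows from the equality in (4).

(iii) Since $\Phi(x)\le E$, coercivity of $\Phi$ makes $x$ bounded. For bounded $x$ we argue essentially as in [8]. Put $w(t)=A\dot x(t)+\int_t^{+\infty}h\,ds$. Then $\dot w=-g(\dot x)-\nabla\Phi(x)$ is bounded, so $\dot x$ is uniformly continuous. As $\dot x\in L^p$, we get $\dot x(t)\to0$, hence $w(t)\to0$ and $\Phi(x(t))\to E_\infty$.

Since $x$ and $\dot x$ are bounded and uniformly continuous, $\dot w$ is uniformly continuous. If $\omega$ is its modulus of continuity, then

$$\|\dot w(t)\|\le\delta^{-1}\|w(t+\delta)-w(t)\|+\omega(\delta)\qquad(\delta>0).$$

Letting $t\to+\infty$ and then $\delta\to0$ gives $\dot w(t)\to0$. Finally $g(0)=0$, as we see by letting $s\downarrow0$ in $\langle g(sv),v\rangle\ge0$. Therefore $\nabla\Phi(x(t))\to0$. □

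## 3 The convex case

We return to equation (1). The first result does not require the existence of a minimizer.

**Theorem 3.1.** *Assume $(\mathcal H)$, let $\gamma>0$ and let $\Phi$ be convex. Then every solution $x$ of (1) satisfies*

$$\lim_{t\to+\infty}\Phi(x(t))=\inf\Phi,\qquad\lim_{t\to+\infty}\|\dot x(t)\|=0.$$

*Proof.* We may assume that $A=I$, $\gamma=1$ and $\Phi\ge\frac12$. Indeed, with $B=\gamma^2A$, the function $u(s)=x(s/\gamma)$ solves

$$u''+u'+B^{-1}\nabla\Phi(u)=B^{-1}h(s/\gamma),$$

and $B^{-1}\nabla\Phi$ is the gradient of $\Phi$ for the equivalent scalar product $\langle B\,\cdot,\cdot\rangle$. This change, and the addition of a constant to $\Phi$, affect neither the hypotheses nor the conclusions of Theorems 3.1 and 3.2. The equation now reads

$$(x+\dot x)'=h-\nabla\Phi(x),$$

and $\mu$ denotes the weight of Section 2 for this equation.

Fix any $z\in H$ and consider the positive functions

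$$E=\tfrac12\|\dot x\|^2+\Phi(x),\qquad F_z=\tfrac12\|x+\dot x-z\|^2+\Phi(x).$$

For every $v\in H$ we have $\|v\|\le\frac12\|v\|^2+\frac12\le\frac12\|v\|^2+\Phi(x)$. Together with the equation and the convexity of $\Phi$, this gives

$$\begin{aligned}\dot E&=\langle h,\dot x\rangle-\|\dot x\|^2&&\le\|h\|E-\|\dot x\|^2,\\ \dot F_z&=\langle h,x+\dot x-z\rangle+\langle\nabla\Phi(x),z-x\rangle&&\le\|h\|F_z+\Phi(z)-\Phi(x).\end{aligned}$$

By (2), therefore,

$$(\mu E)'\le-\mu\|\dot x\|^2,\tag{5}$$

$$(\mu F_z)'\le\mu\big(\Phi(z)-\Phi(x)\big).\tag{6}$$

By (5), $\mu E$ has a finite limit $E_\infty$, and since $\mu\to1$, also $E\to E_\infty$. Adding (5) and (6), we obtain

$$(\mu E+\mu F_z)'\le\mu\big(\Phi(z)-E\big).$$

The right-hand side tends to $\Phi(z)-E_\infty$. This limit cannot be negative, for the positive function $\mu E+\mu F_z$ would then tend to $-\infty$. As $z$ is arbitrary, $E_\infty\le\inf\Phi$. Consequently both nonnegative terms on the right of

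$$E-\inf\Phi=\tfrac12\|\dot x\|^2+\big(\Phi(x)-\inf\Phi\big)$$

tend to $0$. □

**Theorem 3.2.** *Assume $(\mathcal H)$, let $\gamma>0$ and let $\Phi$ be convex. The following are equivalent.*

i) *Equation (1) has a bounded solution.*

ii) *The set $S=\operatorname{argmin}\Phi$ is nonempty.*

iii) *All solutions of (1) are bounded.*

*When they hold, every solution $x(t)$ converges weakly to a point of $S$ as $t\to+\infty$, and $\Phi(x(t))\to\min\Phi$.*

*Proof.* We keep the normalization and notation of the preceding proof. Since solutions exist, iii) implies i).

*Step 1: i) implies ii).* A bounded solution has a weak cluster point, that is, a point $a$ with $x(t_n)\rightharpoonup a$ for some $t_n\to+\infty$. Passing to the limit in

$$\Phi(x(t_n))\ge\Phi(a)+\langle\nabla\Phi(a),x(t_n)-a\rangle$$

and using Theorem 3.1, we find $\inf\Phi\ge\Phi(a)$. Thus every weak cluster point lies in $S$.

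*Step 2: ii) implies iii).* Let $x$ be any solution and let $z\in S$. By (6), $\mu F_z$ is nonincreasing, so $F_z$ has a finite limit. Since $\Phi(x(t))\to\min\Phi$ and $\dot x(t)\to0$, it follows that

$$\|x(t)-z\|\ \text{ has a finite limit for every }z\in S.\tag{7}$$

In particular $x$ is bounded.

*Step 3: convergence.* Let $a$ and $b$ be weak cluster points of $x$. Both lie in $S$, so by (7) the function

$$2\langle x(t),a-b\rangle=\|x(t)-b\|^2-\|x(t)-a\|^2+\|a\|^2-\|b\|^2$$

has a limit. Evaluating it along the two sequences gives $\langle a,a-b\rangle=\langle b,a-b\rangle$, that is, $a=b$. Being bounded with a single weak cluster point, $x(t)$ converges weakly to that point, which belongs to $S$. □
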